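# Stochastic Gradient Descent on Separable Data: How Fast Can the Learning Rate Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, stochastic gradient descent (SGD) with a fixed learning rate minimizes the logistic loss and maximizes the margin, but slowly. We determine how far it can be accelerated by raising the learning rate along a schedule chosen in advance. The answer depends on the sampling. Without replacement, the learning rate can grow geometrically, and the loss then decays geometrically. With replacement, it can grow as $\exp(ct\log\log t/\log t)$, with the corresponding decay of the loss. Both results hold for deep homogeneous networks, including ReLU networks, once the data is separated with a large margin, and every limiting direction is a KKT direction of the max margin problem. For linear classifiers, on every separable dataset, the direction converges to the $L_2$ max margin vector as $\tilde O(1/t)$. Lastly, we prove that the order $t\log\log t/\log t$ is optimal among log-concave schedules. On every dataset with positively correlated inputs and enough samples in each class, faster growth makes SGD with replacement misclassify training points infinitely often, almost surely.

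## 1 INTRODUCTION

The learning rate schedule is among the most carefully tuned parts of SGD. Classical theory asks that it decay (Robbins and Monro, 1951). Nacson, Srebro and Soudry (2019) showed that linear classification of separable data needs no decay. With a small fixed learning rate, on almost every dataset, the logistic loss is $O(1/t)$ and the weight direction approaches the max margin direction as $O(1/\log t)$. They found the same rates for sampling with and without replacement.

The second rate is extremely slow. Those authors suggested that the learning rate should perhaps be *increased*, and left open whether this can work in deep networks. This leads to the question

*How fast can we increase the learning rate of SGD?*

For full-batch gradient descent (GD), increasing learning rates are known to help (Nacson, Lee et al., 2019; Ji and Telgarsky, 2021). For SGD, near-exponential rates have been obtained with steps that adapt to the current iterate (Kale et al., 2026). A preset schedule has no such feedback. It keeps growing while a sample waits to be drawn, and the eventual step on that sample may be large enough to damage the others. ReLU networks add a second obstacle: their gradients are discontinuous, so even a small full-batch step can increase the loss.

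**Our contributions.** Let $S_t$ be the sum of the learning rates before time $t$, plus a constant set by the initialization. We control SGD through the ratio $\eta_t/S_t$. For homogeneous networks of any depth, started from weights that separate the data with a large margin, we prove:

- Without replacement, and in any order, SGD converges if $\eta_t/S_t$ is below a small constant.
- With replacement, it converges with high probability if $\eta_t/S_t$ is below a small multiple of $\log\log t/\log t$.
- In both cases the loss is $1/S_t$ up to powers of $\log S_t$, and all limiting directions satisfy the KKT conditions for the max margin.

For linear classifiers we also prove:

- On every separable dataset, $w_t=\hat w\log S_t+O(\log\log S_t)$, where $\hat w$ is the max margin vector.
- The limit $\log\log t/\log t$ is real. Above a constant multiple of it, the loss of SGD with replacement does not tend to zero.

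The two sampling regimes therefore separate once the learning rate grows. The same geometric schedule can converge linearly under one and fail almost surely under the other.

## 2 PRELIMINARIES

Let $\{x_n,y_n\}_{n=1}^N$ be a dataset with $y_n\in\{-1,1\}$, and let $f(w;x)$ be a model with weights $w\in\mathbb R^d$. Write $q_n(w)=y_nf(w;x_n)$ and $q_{\min}=\min_nq_n$. The loss is
$$\mathcal L(w)=\sum_{n=1}^N\log\big(1+e^{-q_n(w)}\big).$$
With minibatches $\mathcal B_t$ of size $B$ and deterministic learning rates $\eta_t>0$, SGD is
$$w_{t+1}=w_t+\frac{\eta_t}{B}\sum_{n\in\mathcal B_t}\frac{g_n(w_t)}{1+e^{q_n(w_t)}},\tag{1}$$
where $g_n$ is the gradient of $q_n$ returned by backpropagation.

To cover nonsmooth models we use conservative fields (Bolte and Pauwels, 2021). A set-valued map $D_n$ is a *conservative field* for $q_n$ if it has a closed graph and nonempty, locally bounded values, and obeys the chain rule. That is, along any absolutely continuous curve $w(r)$, for almost every $r$,
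$$\tfrac{d}{dr}q_n(w(r))=\langle g,w'(r)\rangle\quad\text{for all }g\in D_n(w(r)).\tag{2}$$

**Assumption 1.** Each $q_n$ is locally Lipschitz and semialgebraic, and $g_n$ is a measurable selection of a semialgebraic conservative field $D_n$ for $q_n$. For some integer $L\ge1$ and all $\lambda>0$, we have $q_n(\lambda w)=\lambda^Lq_n(w)$ and $D_n(\lambda w)=\lambda^{L-1}D_n(w)$.

This is the setting of Schechtman and Schreuder (2025). It includes linear classifiers ($L=1$) and depth-$L$ fully connected or convolutional networks without biases, with ReLU or leaky ReLU activations. Applying eq. 2 along a ray gives Euler's identity, $\langle g,w\rangle=Lq_n(w)$ for $g\in D_n(w)$. We fix $G\ge1$ that bounds all the $D_n$ on the ball $\|w\|\le2$. Each $q_n$ is then $G$-Lipschitz on this ball.

**Assumption 2a (case 1: with replacement).** $B<N$, and the minibatches are independent, uniformly random $B$-subsets of the data.

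**Assumption 2b (case 2: without replacement).** $K=N/B$ is an integer, and the $K$ minibatches of each epoch partition the data. The partitions and their order are arbitrary.

Given $w_0$, we define
$$m_0=q_{\min}(w_0),\qquad S_t=\frac{e^{m_0}}{\|w_0\|^{2L-2}}+\sum_{s<t}\eta_s,\qquad \psi(t)=\frac{\log\log t}{\log t},\qquad c_B=\log\frac1{1-B/N}.$$
The function $\psi$ is decreasing for $t\ge16$, and $c_B\ge B/N$.

**Definition 1.** Let $m_0\geq16$. A schedule is *$c$-admissible* if $\sum_t\eta_t=\infty$ and, for all $t$,
$$\frac{\eta_t}{S_t}\le\begin{cases}c\,c_B\,\psi(m_0+t)&\text{in case 1,}\\ c&\text{in case 2.}\end{cases}\tag{3}$$
In case 2 we also require that learning rates within one epoch differ by a factor of at most 2.

## 3 MAIN RESULT 1: DEEP NETWORKS CONVERGE WITH A GROWING LEARNING RATE

A unit vector $u$ with $q_{\min}(u)>0$ is a *KKT direction* if it is a nonnegative combination of vectors from those $D_n(u)$ for which $q_n(u)=q_{\min}(u)$. Up to scale, this is the first-order condition for minimizing $\|w\|^2$ subject to $q_n(w)\ge1$ for all $n$.

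**Theorem 1.** *Let Assumption 1 hold and let $\gamma\in(0,1]$. There is $c>0$, and for each $\delta>0$ there is $m_*$, with the following property. Suppose $m_0\ge\max(m_*,\gamma\|w_0\|^L)$ and the schedule is $c$-admissible. Then, with probability at least $1-\delta$ in case 1, and surely in case 2:*

1. *For a constant $C$ and all $t$,*
$$C^{-1}\le\mathcal L(w_t)\,S_t\,(\log S_t)^{2-2/L}\le\begin{cases}C\log\log S_t&\text{in case 1,}\\C&\text{in case 2.}\end{cases}$$
2. *The normalized margin $q_{\min}(w_t)/\|w_t\|^L$ is always at least $\gamma/2$, and it converges.*
3. *Every limit point of $w_t/\|w_t\|$ is a KKT direction.*

*In case 1, $c$ does not depend on $B$.*

The proof is in Appendix A. Its main step bounds how far SGD can move while $\log S_t$ rises by a given amount, whatever the order of the samples. The following lemma takes the place of smoothness. It says that, seen from any point, the network nearly obeys Euler's identity of degree one at all but a bounded number of scales.

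**Lemma 1.** *For every $\theta>0$ there is an integer $J$ with the following property. For every unit vector $u$ and every $r_0\in(0,2^{-J-1}]$, there is $r\in\{r_0,2r_0,\dots,2^Jr_0\}$ such that*
$$\langle g,y\rangle\le q_n(u+y)-q_n(u)+\theta\|y\|\tag{4}$$
*for all $n$, all $y$ with $r\le\|y\|\le2r$, and all $g\in D_n(u+y)$.*

*Proof.* We use two standard facts (van den Dries, 1998). Semialgebraic families of nonempty sets have semialgebraic selections. Also, in a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.

Fix $n$. Call $r\in(0,1]$ *bad* for $u$ if eq. 4 fails for some $y=rv$ with $\|v\|=1$ and some $g$. Select such $v$ and $g$ semialgebraically in $(u,r)$, and put
$$\phi=\frac{q_n(u+rv)-q_n(u)}{r}\in[-G,G].$$
For each $u$, the bad radii form a uniformly bounded number of points and intervals on which $\phi$ and all coordinates of $v$ are $C^1$ and monotone.

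On such an interval $I$, eq. 2 gives $(r\phi)'=\langle g,v+rv'\rangle$ almost everywhere. Hence
$$\theta<\langle g,v\rangle-\phi=r\phi'-r\langle g,v'\rangle\le r\big(|\phi'|+G\|v'\|\big).$$
Dividing by $r$ and integrating gives $\theta\int_Idr/r\le2G(1+d)$. So the bad radii, for all $n$ together, meet a bounded number of the intervals $[2^ir_0,2^{i+1}r_0]$. The bound is independent of $u$ and $r_0$, and we take it as $J$. ∎

**Theorem 1 Implications.** The hypothesis concerns a single iterate. Any weight vector with zero training error satisfies it, for some $\gamma$, after multiplication by a large constant. Any fixed or polynomially varying learning rate with a divergent sum is admissible when $m_0$ is large.

The fastest admissible schedules have equality in eq. 3. Without replacement this is the geometric schedule $\eta_t=cS_0(1+c)^t$, and
$$\mathcal L(w_t)=O\big((1+c)^{-t}\big).\tag{5}$$
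Thus plain SGD converges linearly on a deep ReLU network, with no normalization, clipping or line search. With replacement, equality gives $\log S_t\sim c\,c_B\,t\,\psi(t)$, and
$$\mathcal L(w_t)=\exp\Big(-(c\,c_B+o(1))\,\frac{t\log\log t}{\log t}\Big).\tag{6}$$

## 4 MAIN RESULT 2: LINEAR CLASSIFIERS APPROACH THE MAX MARGIN AT A POLYNOMIAL RATE

In this section $q_n(w)=w^\top x_n$, with the labels absorbed into the inputs and $\|x_n\|\le1$. The data is separable, $\hat w$ minimizes $\|w\|$ subject to $w^\top x_n\ge1$ for all $n$, and $\gamma=1/\|\hat w\|$ is the max margin.

**Theorem 2.** *In case 1, let $c$ be any number in $(0,\gamma)$. In case 2, let $c>0$ be small enough. For every $\delta>0$ there is $m_*$ such that the following holds whenever $m_0\ge m_*$ and the schedule is $c$-admissible. With probability at least $1-\delta$ in case 1, and surely in case 2, item 1 of Theorem 1 holds and*
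$$w_t=\hat w\log S_t+O(\log\log S_t).\tag{7}$$

The proof is in Appendix B. No dataset is excluded. The condition $m_0\ge m_*$ can be met from any initialization by first running SGD with a small fixed learning rate, since all margins then tend to infinity (Nacson, Srebro and Soudry, 2019, Theorem 1).

**Convergence Rates.** For the fastest admissible schedules, eq. 7 gives
$$\left\|\frac{w_t}{\|w_t\|}-\frac{\hat w}{\|\hat w\|}\right\|=\begin{cases}O\Big(\dfrac{\log^2t}{t\log\log t}\Big)&\text{with replacement,}\\[2mm]O\Big(\dfrac{\log t}{t}\Big)&\text{without replacement.}\end{cases}$$
The margin gap obeys the same bounds. With a fixed learning rate the corresponding rate is $O(1/\log t)$.

Since $c_B\ge B/N$, the permitted growth rate in case 1 increases at least linearly with the minibatch size. Counted in epochs, the exponent in eq. 6 therefore does not deteriorate as $B$ grows. This is a version of the linear scaling rule for $\log\eta_t$.

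## 5 MAIN RESULT 3: WITH REPLACEMENT, THE LEARNING RATE CANNOT GROW FASTER

A speed limit requires that a step on one sample can hurt another. The next assumption guarantees this. It is stated for the original inputs, before absorbing the labels.

**Assumption 3.** $x_n^\top x_m>0$ for all $n,m$, and each class has at least $B$ samples.

The first condition holds whenever the features are positive. We call a schedule *log-concave* if $r_t=\log(\eta_{t+1}/\eta_t)$ is eventually nonincreasing. Geometric schedules and the schedule behind eq. 6 are log-concave.

**Theorem 3.** *Consider a linear classifier under Assumptions 2a and 3, and a log-concave schedule with*
$$\limsup_{t\to\infty}\frac{r_t}{\psi(t)}>15\log\binom NB.\tag{8}$$
*Then, from every initialization, almost surely $q_{\min}(w_t)<0$ for infinitely many $t$. In particular, the loss does not converge to zero.*

**Proof idea.** The theorem is proved in Appendix C. When the learning rate grows at rate $r$, a typical step has size about $r$. After a sample is missed $k$ times in a row, its step can have size $re^{rk}$. By time $t$ there are gaps of order $\log t$, so large steps appear once $r\log t$ exceeds a multiple of $\log(1/r)$. This happens at $r\asymp\psi(t)$. A large step lowers the margins of the other class, whose next step is exponentially larger, and the exchange ends in a misclassification. Most of the proof shows that SGD cannot avoid the states from which this exchange starts.

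**Corollary 1.** *Consider a linear classifier on a separable dataset satisfying Assumption 3.*

1. *With replacement, every log-concave schedule satisfies, almost surely,*
$$\liminf_{t\to\infty}\frac{\log(1/\mathcal L(w_t))}{t\,\psi(t)}\le15\log\binom NB.$$
*So eq. 6 is optimal among these schedules, up to the constant in the exponent.*
2. *If $B$ divides $N$, there are an initialization and a geometric schedule for which the loss decays geometrically under every order without replacement, but almost surely does not tend to zero with replacement.*

*Proof.* Item 2 combines Theorems 2 and 3. Item 1 follows from Theorem 3 when eq. 8 holds. Otherwise $\log\eta_t\le(15\log\binom NB+o(1))\,t\psi(t)$. If the stated bound failed, then $\sum_t\eta_t\mathcal L(w_t)$ would be finite. Since $\|w_{t+1}-w_t\|\le\eta_t\mathcal L(w_t)\max_n\|x_n\|$, the weights would be bounded. The loss would then be bounded away from zero, a contradiction. ∎

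## 6 DISCUSSION AND RELATED WORKS

The max margin bias of GD was established by Soudry et al. (2018), and that of SGD by Nacson, Srebro and Soudry (2019). For GD with steps normalized by the gradient or the loss, Nacson, Lee et al. (2019) obtained the margin rate $O(\log t/\sqrt t)$, and Ji and Telgarsky (2021) obtained $O(1/t)$. Theorem 2 matches the latter up to logarithms, using only minibatch gradients and a preset schedule.

Large fixed learning rates have been studied for GD (Wu et al., 2023, 2024) and for SGD (Wu et al., 2024; Emmanouilidis et al., 2026). They give polynomial decay of the loss. The closest work to ours is Kale et al. (2026), on linear classifiers. They obtain fast decay with a preset increasing schedule for GD, and a near-exponential rate for SGD with a step size adapted to the local curvature. We are not aware of earlier results that determine what a preset schedule can achieve for SGD. Shuffling is known to give polynomial speedups on strongly convex problems (Gürbüzbalaban et al., 2021). In Corollary 1 it decides whether SGD converges at all.

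For homogeneous networks, Lyu and Li (2020) proved the KKT property for gradient flow, and for GD on smooth networks. They also used loss-based increasing learning rates. Schechtman and Schreuder (2025) treated fixed-rate SGD on nonsmooth networks, on the event that the normalized margin stays bounded away from zero. Theorem 1 proves that this event occurs, determines the decay of the loss, and allows growth up to the limit in Theorem 3. The exponential schedules of Li and Arora (2020) concern scale-invariant networks, where they simulate weight decay.

Several tools are borrowed. Lemma 1 is a uniform variant of the semismoothness of tame functions (Bolte et al., 2009). The differential inclusion in Appendix A.4 is that of Schechtman and Schreuder, and the limiting argument follows Benaïm et al. (2005) and Davis et al. (2020). Appendix B uses a perceptron-type comparator, as in Wu et al. (2024), and the boundedness theorem of Block and Levin (1970). Standard stochastic approximation averages out bounded noise for effective step sizes $o(1/\log t)$ (Benaïm, 1999). Our threshold lies above that range, so Appendix A controls the excursions directly.

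Some questions remain open. The constants in Theorems 2 and 3 do not match. Theorem 3 is proved for linear classifiers, and does not cover irregular or adaptive schedules. For deep networks, our constants are not explicit, and we do not prove that the limiting direction is unique.

## 7 CONCLUSIONS

Once a homogeneous network separates the data with a large margin, the learning rate of SGD can be raised nearly exponentially. The loss falls accordingly, and the bias toward max margin KKT directions is kept. Shuffled epochs permit geometric growth. With independent minibatches, the waiting times between visits restrict $\log\eta_t$ to the order $t\log\log t/\log t$, already for linear classifiers.

# Appendix

## A Proof of Theorem 1

Write $\rho_t=\|w_t\|$, $u_t=w_t/\rho_t$ and $\epsilon_t=\eta_t/S_t$. We define the *clock*, the *lag* and the *pushes* by
$$\tau_t=m_0+\log\frac{S_t}{S_0},\qquad\Delta_t=\log\big(S_t\rho_t^{2L-2}\big)-q_{\min}(w_t),\qquad p_{t,n}=\frac{\eta_t\rho_t^{2L-2}}{B}\cdot\frac{\mathbf 1\{n\in\mathcal B_t\}}{1+e^{q_n(w_t)}},$$
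and set $p_t=\sum_np_{t,n}$. Then $\Delta_0=0$, and
$$q_{\min}(w_t)=\tau_t+(2L-2)\log(\rho_t/\rho_0)-\Delta_t.\tag{9}$$
Our choices of $c$ and $m_*$ will ensure $\epsilon_t\le1$. Hence $\epsilon_t/2\le\tau_{t+1}-\tau_t\le\epsilon_t$ and $\tau_t\le m_0+t$. In case 1 it follows that $\epsilon_t\le c\,c_B\psi(\tau_t)$.

For $n\in\mathcal B_t$,
$$p_{t,n}\le\frac{\epsilon_t}{B}\,S_t\rho_t^{2L-2}e^{-q_n(w_t)},\qquad\text{so}\qquad p_t\le\epsilon_te^{\Delta_t}.\tag{10}$$
If $q_n(w_t)\ge0$, then $p_{t,n}$ is at least half of its upper bound. If all margins are nonnegative, $p_t\le1$ and $\rho_t^L\ge G$, the step has length at most $G\rho_t^{1-L}p_t\le\rho_t$. Euler's identity and the Lipschitz bound then give
$$\rho_{t+1}\ge\rho_t,\qquad|q_n(w_{t+1})-q_n(w_t)|\le G^2p_t.\tag{11}$$

### A.1 A bound on the total push, for any order

**Lemma 2.** *There are $\Gamma,\Gamma',\kappa_0\ge1$, depending only on $\gamma$ and the $q_n,D_n$, with the following property. Let $s<s'$ and $\kappa\ge\kappa_0$, and suppose:*

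*(i) $\Delta_s+\tau_{s'}-\tau_s\le\kappa$, and $\epsilon_t\le e^{-\Gamma\kappa}$ for $s\le t<s'$;*

*(ii) $q_{\min}(u_s)\ge\gamma/2$ and $\rho_s^L\ge\Gamma'\kappa$.*

*Then $\sum_{s\le t<s'}p_t\le\Gamma'\kappa$. Moreover, for $s\le t\le s'$, we have $\Delta_t\le\Gamma\kappa$ and all margins are positive.*

*Proof.* Put $y_t=\rho_s^{L-1}(w_t-w_s)$. Then $y_{t+1}=y_t+\sum_n\tilde p_{t,n}\tilde g_{t,n}$, where
$$\tilde p_{t,n}=(\rho_s/\rho_t)^{2L-2}p_{t,n},\qquad\tilde g_{t,n}\in D_n(u_s+y_t/\rho_s^L).$$
Let $b=\log(S_{s'}\rho_s^{2L-2})$. By (i), $q_n(w_s)\ge b-\kappa$ for all $n$. Also $\tilde p_{t,n}\le\frac{\eta_t}{BS_{s'}}e^{b-q_n(w_t)}$. Since $ze^{-z}\le1$,
$$\sum_{s\le t<s'}\sum_n\tilde p_{t,n}\,(q_n(w_t)-b)_+\le1.\tag{12}$$

Take $\kappa_0=1$, $\theta=\gamma/100$ and $R_0=(\kappa+G^2)/\theta$. If $\Gamma'$ is large, Lemma 1 applies with $r_0=R_0/\rho_s^L$. It gives $R\in[R_0,2^JR_0]$ such that, whenever $R\le\|y_t\|\le2R$,
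$$\langle\tilde g_{t,n},y_t\rangle\le q_n(w_t)-q_n(w_s)+2\theta R\le(q_n(w_t)-b)_++\kappa+2\theta R.\tag{13}$$

The ratio $R/\kappa$ is bounded by a constant. We can therefore choose $\Gamma$ and $\Gamma'\geq G$ so large that $\|y_t\|\le3R$ implies
$$\|\tilde g_{t,n}\|\le G,\qquad q_n(w_t)\ge q_n(w_s)-3GR>0,\qquad(\rho_t/\rho_s)^{2L-2}\le2,$$
$$\Delta_t\le\kappa+\log2+3GR\le\Gamma\kappa,\qquad\langle\tilde g_{t,n},u_s\rangle=\frac{Lq_n(w_t)-\langle\tilde g_{t,n},y_t\rangle}{\rho_s^L}\ge\frac\gamma4.\tag{14}$$
As long as these bounds hold, $\rho_t$ is nondecreasing and $\tilde p_t:=\sum_n\tilde p_{t,n}\le p_t\le1$. Each step then moves $y_t$ by at most $G\le R/10$.

Let $t^*$ be the first time in $[s,s']$ with $\|y_t\|>2R$, or $s'$ if there is none. Then $\|y_t\|\le3R$ up to time $t^*$. The last bound in eq. 14 gives
$$Q:=\sum_{s\le t<t^*}\tilde p_t\le\frac4\gamma\langle y_{t^*},u_s\rangle\le\frac{12R}\gamma.$$
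Suppose $\|y_{t^*}\|>2R$. The final passage through the annulus $R\le\|y\|\le2R$ starts at a point of norm at most $1.1R$. Summing the increments of $\|y_t\|^2$ along this passage, and using eqs. 12 and 13, we get
$$4R^2-1.21R^2\le2+Q\,(2\kappa+4\theta R+G^2)\le2+6\theta RQ\le2+0.72R^2.$$
This is impossible, as $R\ge100$. Thus $t^*=s'$, eq. 14 holds throughout, and $\sum p_t\le2Q\le\Gamma'\kappa$ for large $\Gamma'$. ∎

### A.2 Covered windows

Fix $\zeta\in(0,1)$, to be chosen below, and let $h=\zeta/(4\Gamma')$. Set $t_0=0$, and let $t_{k+1}$ be the first time with $\tau_{t_{k+1}}\ge\tau_{t_k}+h$. These times are deterministic. *Window $k$* is $[t_k,t_{k+1})$. Give step $t$ the weight $\tau_{t+1}-\tau_t$. For a parameter $\nu\in(0,1)$, call a window *covered* if, for every sample, the steps of the window that use this sample have total weight at least $\nu h$.

We will choose integers $j_k$, and we define
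$$\bar\Delta=G^2+\log\frac{2B}{\nu h},\qquad\kappa_k=\bar\Delta+\tau_{t_{k+j_k+1}}-\tau_{t_k}.$$

**Lemma 3.** *Let $c<1/\Gamma$ in case 1, and let $c$ be small enough in case 2. The parameters can be chosen so that, for large $m_0$, the following hold for all $k$:*

*(a) $\kappa_0\le\kappa_k\le2hj_k$, $\ \Gamma\kappa_k\le\log\log\tau_{t_k}$, and $\epsilon_t\le e^{-\Gamma\kappa_k}$ for $t\ge t_k$. In case 2, $\kappa_k$ is bounded by a constant.*

*(b) More than $\zeta j_k$ of the windows $k+1,\dots,k+j_k$ are covered.*

*In case 1, (b) holds for all $k$ simultaneously with probability at least $1-\delta$.*

*Proof.* **Case 1.** Choose $A\in(c,1/\Gamma)$, and then $\zeta$ with $(1-\zeta)^3A>c$. Write $\tau=\tau_{t_k}$ and $\epsilon=c\,c_B\psi(\tau)$, and take $j_k=\lceil A\log\log\tau/h\rceil$.

All steps from $t_k$ on have weight at most $\epsilon$. So both $\kappa_k$ and $hj_k$ equal $(A+o(1))\log\log\tau$ as $m_0\to\infty$, uniformly in $k$. Since $\Gamma A<1$, we get $\epsilon e^{\Gamma\kappa_k}=(\log\tau)^{\Gamma A-1+o(1)}\le1$, and (a) follows.

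Let $\varphi(\lambda)=1-\frac BN+\frac BNe^{-\lambda}$. Choose $\lambda$ large and then $\nu$ small, so that $e^{\lambda\nu}\varphi(\lambda)\le e^{-(1-\zeta)c_B}$. Jensen's inequality gives $\varphi(a\lambda)\le\varphi(\lambda)^a$ for $a\in[0,1]$. Apply Chernoff's bound with parameter $\lambda/\epsilon$. A given window after $t_k$ then fails to be covered with probability at most
$$N\big(e^{\lambda\nu}\varphi(\lambda)\big)^{h/\epsilon}\le Ne^{-(1-\zeta)c_Bh/\epsilon}.$$
The windows are independent. A union bound over subsets shows that (b) fails at $k$ with probability at most
$$(2N)^{j_k}e^{-(1-\zeta)^2c_Bhj_k/\epsilon}\le(2N)^{j_k}\tau^{-(1-\zeta)^2A/c}\le\tau^{-(1-\zeta)^3A/c}.$$
The last step holds for large $m_0$, because $(2N)^{j_k}$ is bounded by a power of $\log\tau$. Since $(1-\zeta)^3A/c>1$ and $\tau_{t_k}\ge m_0+kh$, the sum over $k$ is below $\delta$ for large $m_0$.

**Case 2.** Take $\zeta=1/2$ and $\nu=1/(16K)$. Let $j_k=j$ be a constant with $hj\ge\kappa_0$ and $2hj\ge\bar\Delta+\frac32h(j+1)$. Then (a) holds if $c\le\min\{h/(8K),e^{-2\Gamma hj}\}$ and $m_0$ is large.

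Within an epoch, $\eta_t$ and $S_t$ each vary by a factor of at most 2, so the weights vary by a factor of at most 8. Each sample thus receives at least $1/(8K)$ of the weight of each complete epoch. The incomplete epochs at the two ends of a window weigh at most $2Kc\le h/2$. Hence every window is covered. ∎

### A.3 The lag stays small

From now on we assume (b). Let $t_\dagger\le\infty$ be the first time with $q_{\min}(u_t)<\gamma/2$. Call $k$ a *return* if $\Delta_{t_k}\le\bar\Delta$. The index $0$ is a return.

Let $k$ be a return with $t_k<t_\dagger$ and $\rho_{t_k}\ge\rho_0$. By eq. 9,
$$G\rho_{t_k}^L\ge q_{\min}(w_{t_k})\ge\tau_{t_k}-\bar\Delta.$$
Together with (a), this shows that for large $m_0$, Lemma 2 applies on $[t_k,t_{k+j_k+1}]$ with $\kappa=\kappa_k$. On this interval, $p_t\le1$, eq. 11 holds, and the total push is at most $\Gamma'\kappa_k\le\zeta j_k/2$.

We claim that a covered window $i$ in this interval with $\Delta_{t_i}>\bar\Delta$ has total push at least 1. Suppose not, and let $n$ have the smallest margin at time $t_i$. By eq. 11, its margin rises by less than $G^2$ during the window, while $S_t\rho_t^{2L-2}$ does not decrease. The lower bound that accompanies eq. 10 then gives
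$$\sum_{t_i\le t<t_{i+1}}p_{t,n}\ge\frac{\nu h}{2B}\,e^{\bar\Delta-G^2}=1,$$
a contradiction.

By (b), one of $k+1,\dots,k+j_k$ must therefore be a return. By induction, for all $t\le t_\dagger$ the margins are positive, $\rho_t$ is nondecreasing, and
$$p_t\le1,\qquad\Delta_t\le\log\log\tau_t,\qquad\rho_t^L\ge\frac{\tau_t}{2G}.\tag{15}$$
In case 2, $\Delta_t$ is bounded above by a constant.

The lag is also bounded below. By eq. 11, $\Delta_{t+1}\ge\Delta_t+\epsilon_t/2-G^2p_t$, and $p_t\le\min(1,\epsilon_te^{\Delta_t})$. So the lag cannot decrease when $e^{\Delta_t}\le1/(2G^2)$, and it never drops by more than $G^2$. Hence
$$\Delta_t\ge-G^2-\log(2G^2).\tag{16}$$

Call sample $n$ *inactive* at time $t$ if $q_n(w_t)>q_{\min}(w_t)+3\log\tau_t$, and *active* otherwise. By eqs. 10 and 15, the total push of inactive samples between any time $t'$ and $t_\dagger$ is at most
$$\sum_{t\ge t'}\epsilon_t\,\tau_t^{-3}\log\tau_t=O(1/\tau_{t'}).\tag{17}$$

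### A.4 The direction

Let $\Pi_u=I-uu^\top$. On the unit sphere define
$$F(u)=\operatorname{conv}\{\Pi_ug:\ g\in D_n(u),\ q_n(u)=q_{\min}(u)\}.$$
This map is bounded and semialgebraic, with a closed graph and convex values.

Consider an absolutely continuous curve on the sphere. At almost every time, $q_{\min}$ and all the $q_n$ are differentiable along it. At such a time, every $q_n$ that attains the minimum has the same derivative as $q_{\min}$. So eq. 2 gives, almost everywhere,
$$\tfrac d{dr}q_{\min}(u(r))=\langle v,u'(r)\rangle\quad\text{for all }v\in F(u(r)).\tag{18}$$
Along a solution of $u'\in F(u)$, this derivative equals $\|u'\|^2$.

The set $\{u:0\in F(u)\}$ is semialgebraic. It has finitely many components, each connected by piecewise $C^1$ paths. By eq. 18, $q_{\min}$ takes finitely many values on this set. We call them *critical values*.

Put $\pi_{t,n}=p_{t,n}/\rho_t^L$ and $\pi_t=\sum_n\pi_{t,n}$. By eq. 15, $\pi_t\le2G/\tau_t$. Normalizing eq. 1 gives
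$$u_{t+1}=u_t+\sum_n\pi_{t,n}\Pi_{u_t}\bar g_{t,n}+O(\pi_t^2),\qquad\bar g_{t,n}\in D_n(u_t).$$
A *piece* is a stretch of the sequence $(u_t)_{t\le t_\dagger}$, interpolated linearly so that step $t$ lasts $\pi_t$ units of time.

**Lemma 4.** *Take any sequence of pieces, possibly from different runs, whose initial clocks tend to infinity. A subsequence converges locally uniformly to a solution of $u'\in F(u)$.*

*Proof.* The pieces are uniformly Lipschitz, so a subsequence converges to a Lipschitz curve $u(\cdot)$ on the sphere. On bounded time intervals, the $O(\pi_t^2)$ terms and the inactive samples contribute $o(1)$, by eq. 17. Active samples satisfy
$$q_n(u_t)-q_{\min}(u_t)\le6G\log\tau_t/\tau_t\to0.$$
Fix $r$ and $\sigma>0$. Far along the subsequence, and at times near $r$, each active sample therefore attains the minimum at $u(r)$. By closedness of the graphs, its vector $\Pi_{u_t}\bar g_{t,n}$ is within $\sigma$ of $F(u(r))$. Since $F(u(r))$ is convex, the difference quotients of $u(\cdot)$ near $r$ are also within $\sigma$ of it. Thus $u'(r)\in F(u(r))$ wherever the derivative exists. ∎

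Let $[\alpha,\alpha']$, with $\alpha<\alpha'$, contain no critical value. We claim that no piece with a large enough initial clock can go from $q_{\min}\ge\alpha'$ to $q_{\min}\le\alpha$.

Otherwise, apply Lemma 4 to such crossings, trimmed so that $q_{\min}\in[\alpha,\alpha']$ at their interior iterates. If their durations are bounded, the limit is a solution along which $q_{\min}$ decreases, contrary to eq. 18. If they are unbounded, some limit is a solution that keeps $q_{\min}\in[\alpha,\alpha']$ forever. This is also impossible: by compactness, $F$ stays away from zero there, so $q_{\min}$ increases at a rate bounded below.

Apply the claim to an interval inside $(\gamma/2,\gamma)$, enlarging $m_*$ if needed. This gives $t_\dagger=\infty$. Applying it to all other intervals shows that $q_{\min}(u_t)$ converges, which proves item 2.

Next, $\sum_t\pi_t=\infty$, because $\rho_t\to\infty$ and $\log(\rho_{t+1}/\rho_t)\le G\pi_t$. If $u$ is a limit point of $u_t$, Lemma 4 gives a solution that starts at $u$ and has constant $q_{\min}$. By eq. 18 this solution is stationary, so $0\in F(u)$. Some convex combination of gradients of the minimizing samples is then parallel to $u$. By Euler's identity it equals $Lq_{\min}(u)\,u$. This proves item 3.

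### A.5 The loss

Since the margins are positive, $\frac12e^{-q_{\min}}\le\mathcal L\le Ne^{-q_{\min}}$. By the definition of the lag,
$$e^{-q_{\min}(w_t)}=\frac{e^{\Delta_t}}{S_t\rho_t^{2L-2}}.$$
Item 2 and eqs. 9, 15 and 16 give $\rho_t^L\asymp\tau_t$. Also $\tau_t\asymp\log S_t$, because $\tau_t-\log S_t=(2L-2)\log\rho_0=O(\log m_0)$. Item 1 now follows from the bounds on $\Delta_t$. ∎

## B Proof of Theorem 2

### B.1 The lag

Here $L=1$, we may take $G=1$, and $\tau_t=\log S_t$. We first show that the push and lag bounds of Lemma 2 hold without hypothesis (ii), for any $\Gamma>1/\gamma$. Choose $\kappa_0\ge3$ so that $(\kappa+3)/\gamma\le\Gamma\kappa$ for all $\kappa\ge\kappa_0$, and let $\Gamma'=4/\gamma^2$.

With $b=\tau_{s'}$, the vector $z=w_s+(\kappa+1)\hat w$ satisfies $z^\top x_n\ge b+1$ for all $n$. While $p_t\le1$,
$$\|w_{t+1}-z\|^2-\|w_t-z\|^2\le2\sum_np_{t,n}(q_n(w_t)-b-1)+p_t^2\le2\sum_np_{t,n}(q_n(w_t)-b)_+.$$
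By eq. 12,
$$\|w_t-z\|\le\sqrt{(\kappa+1)^2/\gamma^2+2}\le(\kappa+3)/\gamma.$$
Hence $\Delta_t\le(\kappa+3)/\gamma\le\Gamma\kappa$, and $p_t\le1$ persists by induction. Finally,
$$\sum_{s\le t<s'}p_t\le\hat w^\top(w_{s'}-w_s)\le2(\kappa+3)/\gamma^2\le\Gamma'\kappa.$$

In case 1, choose $\Gamma\in(1/\gamma,1/c)$. In case 2, take $\Gamma=2/\gamma$. Sections A.2 and A.3 now apply with no stopping time. The margins are positive because $q_{\min}(w_t)=\tau_t-\Delta_t$. We obtain $p_t\le1$, both bounds on the lag, eq. 17, and the bounds on the loss.

### B.2 The residual

The next lemma is a form of the theorem of Block and Levin (1970). We include a proof.

**Lemma 5.** *Let $\mathcal V$ be a finite set of vectors of norm at most 1, and let $\theta\ge0$. There is $M$ such that every sequence with $y_{i+1}=y_i+v_i$, $v_i\in\mathcal V$ and $v_i^\top y_i\le\theta$ satisfies $\|y_i\|^2\le\|y_0\|^2+M$.*

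*Proof.* We construct a bound $M_r$ for sequences whose steps span at most $r$ dimensions, starting from $M_0=0$. Suppose the span has dimension $r$. By projecting, we may assume the $y_i$ lie in it. Cut the sequence into consecutive minimal blocks whose steps span it. An unfinished block increases $\|y\|^2$ by at most $M_{r-1}$. Put $A=M_{r-1}+\theta+1$.

Suppose a complete block has a step with $v_i^\top y_i\le-A$. The block consists of this step, at most one other step, and two stretches of lower rank. So it increases $\|y\|^2$ by at most $(1-2A)+(2\theta+1)+2M_{r-1}=0$.

Otherwise $|v_i^\top y_i|\le A$ throughout the block. Let $W$ be the span of the steps taken so far in the block, and $P_W$ the projection onto it. When a vector $v$ is about to enlarge $W$,
$$\|P_{W+\mathbb Rv}\,y\|\le C(\|P_Wy\|+A),$$
where $C$ depends only on $\mathcal V$. While the span stays equal to a fixed proper subspace $W$, $\|P_Wy\|^2$ grows by at most $M_{r-1}$. After $r$ enlargements the block ends, with $\|y\|\le C'$ for a constant $C'$. So we can take $M_r=M_{r-1}+C'^2$. ∎

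Write $\hat w=\sum_n\alpha_nx_n$, where $\alpha_n\ge0$, and $\alpha_n=0$ unless $\hat w^\top x_n=1$. Fix a large $T$, and put $E=4\log\tau_T$ and $\xi_t=w_t-\tau_t\hat w$. For $t<T$, the increment of $\xi_t$ has three kinds of terms:

- $p_{t,n}x_n$ for active $n$. For these, $x_n^\top\xi_t\le3\log\tau_t-\Delta_t\le E$, by eq. 16.
- $(\tau_{t+1}-\tau_t)\alpha_n(-x_n)$ with $\alpha_n>0$. For these, $(-x_n)^\top\xi_t\le\Delta_t\le E$.
- Inactive pushes, whose sum over all times is $O(1)$ by eq. 17.

For each of the $2N$ vectors $v=\pm x_n$, let $c_v(t)$ be its cumulative coefficient from the first two kinds. Set $y_t=\sum_v\lfloor c_v(t)/E\rfloor v$. For large $T$, we have $\|\xi_t/E-y_t\|\le2N+1$, and each $c_v$ increases by at most $E$ per step.

So $y_{t+1}$ is obtained from $y_t$ by adding each $v$ at most once, and only if $v^\top\xi_t\le E$. Adding these vectors one at a time gives a sequence as in Lemma 5, with $\theta=4N+2$ and $y_0=0$. Therefore $\|\xi_T\|=O(E)$, which is eq. 7. ∎

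## C Proof of Theorem 3

Absorb the labels into the inputs. Rescaling the inputs only multiplies the schedule by a constant. So we may assume that, for some $\mu>0$, $x_n^\top x_m$ lies in $[\mu,1]$ within a class and in $[-1,-\mu]$ across classes. After a shift of time, $r_t$ is nonincreasing from $t=0$, and by eq. 8 it is positive.

Throughout, $T$ is a large element of the infinite set
$$\mathcal T=\Big\{T:\ r_T\ge15\log\tbinom NB\,\psi(T)\Big\}.$$
Thus $r_0\ge r_t\ge r_T\ge1/\log T$ for $t\le T$.

Put $a_t=\log(\eta_t/B)$, so that $a_t=O(t)$, and let $z_n(t)=a_t-w_t^\top x_n$. An *error* is a time with a negative margin, that is, with $z_n>a_t$ for some $n$. A sampled point has push at most $e^{z_n}$. In the absence of an error, its push is at least $e^{z_n}/2$.

Each step adds $r_t$ to every $z_n$. In addition, a push $p$ lowers every $z_n$ in its own class, and raises every $z_n$ in the other class, by an amount in $[\mu p,p]$. Let $Z^+$ and $Z^-$ be the largest $z_n$ in the two classes, and put
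$$H=e^{\max(Z^+,Z^-)},\qquad R=\max(1,-Z^+,-Z^-).$$
Since $Z^\pm_{t+1}\ge Z_t^\pm+r_t-Be^{Z_t^\pm}$, for $t\le T$ we have
$$Z^\pm_{t+1}\ge\begin{cases}Z_t^\pm+r_T/2&\text{if }Z_t^\pm\le-2\log\log T,\\-2\log\log T-BH_t&\text{otherwise.}\end{cases}\tag{19}$$

A *word* is a finite sequence of minibatches. A minibatch is *pure* if it lies within one class. Every statement below also holds with the classes exchanged.

### C.1 Words that force an error

**Lemma 6.** *There are constants $C_1,C_2$ such that, from any state at a time $t\le2T$:*

*(a) If $e^{Z^+}\ge C_1\max(1,-Z^-)$, some word of length $O(\log\log T)$ produces an error. Length 2 suffices if also $e^{Z^+}\ge\log^2T$.*

*(b) If $1\le k\le T$ and $(\eta_{t+k}/\eta_t)H\ge C_1\big(R+C_2k(H+1)\big)$, some word of length $k+O(\log\log T)$ produces an error. Length $k+2$ suffices if also $H\ge\log^2T$.*

*Proof.* We may assume that no error occurs before the end of the word.

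(a) Use a pure minibatch containing the sample that attains $Z^+$. Its total push is $M\ge e^{Z^+}/2\ge C_1/2$. If $C_1\ge4/\mu$, the new values satisfy
$$Z^-_{\rm new}\ge\mu M/2\ge\tfrac\mu4e^{Z^+},\qquad Z^+_{\rm new}\ge-M.$$
For large $C_1$ we have $e^{\mu M/2}\ge2M^2\ge C_1M$. So the hypothesis holds again, with the classes exchanged.

Each repetition replaces the largest value $Z\ge\log C_1$ by at least $\frac\mu4e^Z\ge Z^2$. After $O(\log\log T)$ repetitions it exceeds $a_t=O(T)$. If initially $e^Z\ge\log^2T$, two repetitions suffice.

(b) Say $H=e^{Z^+}$. Repeat one fixed pure minibatch of the class $-$ for $k$ steps. Let $V$ be the largest $z_n$ in this minibatch. Each step replaces $V$ by at most $V+r_0-\frac\mu2e^V$. So $V$ never exceeds the larger of its initial value and a constant, and the total push is at most $C_2k(H+1)$.

After these steps,
$$e^{Z^+}\ge(\eta_{t+k}/\eta_t)H,\qquad-Z^-\le R+C_2k(H+1).$$
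Now apply (a). ∎

Fix a constant $k_0\ge4$, to be specified below. Call time $t$ *exposed* if some word of length at most $k_0$ produces an error from $w_t$. That word is drawn with conditional probability at least $\binom NB^{-k_0}$. Hence, almost surely, infinitely many exposed times imply infinitely many errors.

Let $\mathcal E$ be the event that there are finitely many errors. Almost surely on $\mathcal E$, there is a time $s_0$ from which on there are neither errors nor exposed times. Also, by the Borel–Cantelli lemma, almost surely for all large $T$, every sample appears in every $\lceil3N\log T\rceil$ consecutive steps of $[0,T]$. We fix an outcome with these properties, and take $T$ large depending on it.

### C.2 Neither class can fall far behind

**Lemma 7.** *For large $T$, $R_t\le T^{1/4}$ for all $s_0\le t\le T$.*

*Proof.* **First suppose $r_t\to r_\infty>0$.** Choose $k$ with $e^{kr_\infty}\ge C_1(4B+2C_2k)$, and take $k_0\ge k+2$. Since $t$ is not exposed, Lemma 6(b) gives
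$$H_t\le\max\{\log^2T,\ R_t/(4B)\}.$$
By eq. 19 and induction, $R_t\le2B\log^2T$.

**Now suppose $r_t\to0$.** By eq. 19, it suffices to show that $Z_t^\pm\le\frac15\log T$ on $[s_0,T]$. On this interval, Lemma 6(a) gives
$$e^{Z^+}\ge\log^2T\quad\Longrightarrow\quad Z^-\le-e^{Z^+}/C_1.\tag{20}$$
Suppose $Z_t^+>\frac15\log T$. Let $s\in[s_0,t)$ be the last time with $Z_s^+\le5\log\log T$. Let $M$ be the total push of the class $-$ at step $s$.

*Step 1: $M\le1$.* Otherwise $Z_s^-\ge-\log B$, so $Z_{s+1}^-\ge-\log B-M$. Then eq. 20 at time $s+1$ forces $M\ge\log^4T$. Hence $e^{Z_s^-}\ge\log^2T$, and eq. 20 with the classes exchanged gives $Z_s^+\le-\log^2T/C_1$.

Starting from time $s$, consider the word made of a pure minibatch of the class $+$, followed by $\mathcal B_s$. In both steps, the pushes of the class $+$ are $o(1)$. The first step lowers the margins of the class $-$ by $o(1)$, and it delays $\mathcal B_s$ by one step. This multiplies each push of the class $-$ in $\mathcal B_s$ by a factor between $e^{r_s}$ and $2e^{r_0}$.

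Comparing with the actual step, after which $Z^+_{s+1}\ge0$, we see that this word leads to
$$Z^+\ge(e^{r_s}-1)\mu M-1\ge\mu M^{3/4}-1,\qquad Z^-\ge-2e^{r_0}M.$$
By Lemma 6(a), two more steps produce an error. So $s$ is exposed, a contradiction.

*Step 2: the contradiction.* Step 1 gives $Z^+_{s+1}\le5\log\log T+r_0+1$. By eq. 20, the class $-$ has total push at most 1 during $(s,t]$. Let $n$ attain $Z_t^+$. Then
$$z_n(i)\ge z_n(t)-(a_t-a_i)-1\qquad\text{for }s<i\le t.$$
Put $\ell=\lceil3N\log T\rceil$. As $r_t$ decreases to zero, $a_t$ grows by $o(\log T)$ over any $\ell$ steps. Taking $i=s+1$ therefore shows that $t-\ell>s$. It also follows that $z_n(i)\ge\frac16\log T$ throughout $[t-\ell,t]$.

But $n$ is sampled at some $i\in[t-\ell,t)$. At that step,
$$z_n(i+1)\le z_n(i)+r_0+1-\tfrac\mu2e^{z_n(i)}<0,$$
a contradiction. ∎

### C.3 There are too many chances of an error

Let $k=\lfloor\log T/(3\log\binom NB)\rfloor$. For $t\le T-k$, the definition of $\mathcal T$ gives $\eta_{t+k}/\eta_t\ge(\log T)^{4.5}$. Call such a time *dangerous* if $H_t\ge R_t/\log^3T$. At a dangerous time,
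$$R_t+C_2k(H_t+1)=O(H_t\log^4T).$$
So Lemma 6(b) supplies a word of length $k+O(\log\log T)\le\log T$ that produces an error. This word is drawn with conditional probability at least $T^{-1/2}$.

At a time that is not dangerous, $\min(Z^+,Z^-)$ is negative. We claim that it increases by at least $r_T/2$ in the next step. For a class in the first case of eq. 19, the new value is large enough by that bound. If a class is in the second case, then $H_t>\log^{-2}T$, and so $R_t>\log T$. Its new value is at least
$$-2\log\log T-\frac{BR_t}{\log^3T}\ge-\frac{R_t}2\ge\min(Z_t^+,Z_t^-)+\frac{r_T}2.$$
This proves the claim. By Lemma 7, every run of non-dangerous times in $[s_0,T-k]$ has length at most $2T^{1/4}\log T+1$.

Select dangerous times in $[T/2,T-k]$ greedily, at least $\log T$ apart. These are stopping times. Let $\mathcal E_T$ be the event that at least $T^{2/3}$ of them are selected and no error occurs in $[T/2,2T]$. Conditioning at each selected time in turn gives
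$$\Pr(\mathcal E_T)\le(1-T^{-1/2})^{T^{2/3}}\le e^{-T^{1/6}}.$$
We have shown that, almost surely on $\mathcal E$, the event $\mathcal E_T$ holds for all large $T\in\mathcal T$. By Fatou's lemma, $\Pr(\mathcal E)=0$. ∎
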